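\documentclass[final,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}

\begin{document}
\begin{frontmatter}

\title{Locally Stable, Globally Cycling:\\
An Asymptotically Sharp Gain Bound for Lagged Antagonistic Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Does a gain that is locally safe for every lag also protect two competing
populations against large perturbations? We study this question in the
replicator--mutator model with separate intended and deployed portfolios, under
equilibrium balance, strict antagonism, and uniform exploration over $m$
strategies. Linear theory gives stability for all hard lags when a dimensionless
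gain $\Gamma$ is at most $m^2$. We prove that the largest bound on $\Gamma$ that
guarantees global convergence, for all such games and all implementation rules
that average past intentions with fading memory, is $4\pi^2+O(1/m)$. A discrete
Hilbert transform game with periodic release attains this bound: a large cycle
through all strategies coexists with the stable equilibrium. For long release
periods, the continuous filter with the same mean lag makes the same game
globally stable. When the exploration rates are fixed and the two populations
have a fixed common gain above $2\pi$, the shortest lag at which convergence can
fail is of order $\log m$. The local and global thresholds differ for every
$m\ge5$. For continuous deployment with constant hard lags, the global threshold
also stays bounded as $m\to\infty$, but we do not determine its sharp constant.
\end{abstract}

\end{frontmatter}

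\section{Introduction}
\label{sec:intro}

When two competitors revise their strategy portfolios, each reacts to what the
other has deployed, and deployment trails intention. The timing of this process
is often poorly known. A stability condition is therefore most useful if it
depends neither on the lags nor on the size of the disturbance.

Omelchenko \cite{omelchenko2026} introduced a replicator--mutator model of this
situation and analysed it near the uniform equilibrium. Under strict antagonism,
the analysis yields a gain below which the equilibrium is locally stable for
all hard lags. It also shows that periodic release with a short period $T$
lowers the local gain boundary by an amount of order $T^2$, compared with a
continuous filter of the same mean lag. We ask how much of the lag-independent
stability region survives when perturbations are not small.

Our main finding is that, for $m$ strategies, the surviving fraction is
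asymptotic to $4\pi^2/m^2$. In the notation of \cite{omelchenko2026}, recalled
in Section~\ref{sec:model}, put
\begin{equation}
 \Gamma=\frac{\chi\lambda_X\lambda_Ys_1^2}{\mu_X\mu_Y}
 =m^2\,\frac{L_{\max}}{c_\ast}.
 \label{eq:gain}
\end{equation}
The local condition $L_{\max}\le c_\ast$ of \cite[Theorem~3.1]{omelchenko2026}
reads $\Gamma\le m^2$. Let $\Gamma_m$ be the largest gain below which every
solution converges, for every balanced antagonistic game and every
implementation rule that averages past intentions with fading memory.
Theorem~\ref{thm:sharp} states that
\begin{equation}
 \Gamma_m=4\pi^2+O(1/m).
 \label{eq:main}
\end{equation}
The extremal example uses the periodic release rule of \cite{omelchenko2026}.
If its period is long, the mean-matched continuous system is globally stable.
Two rules with the same mean lag can thus differ in global behaviour at a gain
that is an arbitrarily small fraction of both local boundaries.

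Mutation is known to stabilize evolutionary game dynamics \cite{bauer2019}.
Without lags, Abe, Sakamoto and Iwasaki \cite{abe2022} proved global convergence
of the zero-sum replicator--mutator equation at every gain. Delay-induced cycles
in two-strategy replicator--mutator equations were studied in
\cite{mittal2020}. For learning algorithms in zero-sum games with delayed
feedback, convergence has been obtained by adapting step sizes or predictions
to the delay \cite{ao2022,fujimoto2025}, and regret under arbitrary delays is
treated in \cite{esposito2026}. Here the revision law is fixed and the lags are
unrestricted. We know of no earlier global threshold for this problem. The
standard small-gain argument for asymptotic amplitudes
\cite{teel1996,enciso2006}, applied in the Euclidean norm, gives the sufficient
condition $\Gamma<4$.

The gap between local and global behaviour comes from condensation, as in
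Kingman's house-of-cards model \cite{kingman1978}: a strategy whose advantage
exceeds the exploration rate acquires a share of order one, however large the
repertoire. We separate this concentrated part of a portfolio from the rest by
an exact change of variables. We then show that it responds to time-varying
payoffs with gain at most $1/4$, up to a small error, and that an antagonistic
interaction of norm one transmits it with gain at most $2/\pi$. Both factors
occur twice around the loop, and $(\frac14\cdot\frac2\pi)^{-2}=4\pi^2$.

Section~\ref{sec:model} gives the model and the change of variables.
Sections~\ref{sec:global} and~\ref{sec:periodic} establish the two halves of
\eqref{eq:main}. Section~\ref{sec:timing} shows that failure of convergence at
a fixed gain requires a lag of order at least $\log m$.
Section~\ref{sec:example} treats small repertoires and constant hard lags, and
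Section~\ref{sec:disc} discusses scope. Complete proofs are in the appendices.

\section{Model and nonlinear reduction}
\label{sec:model}

Let $\Delta_m$ be the probability simplex, $u=\one/m$, and $P=I-u\one^\top$.
Vector norms are Euclidean and matrix norms are spectral. Populations $X$ and
$Y$ have intended portfolios $p,q\in\Delta_m$ and deployed portfolios
$x,y\in\Delta_m$. The revision law of \cite{omelchenko2026} is
\[
\begin{aligned}
 \dot p&=\lambda_X\,p\odot[Ay-(p^\top Ay)\one]+\mu_X(u-p),\\
 \dot q&=\lambda_Y\,q\odot[Bx-(q^\top Bx)\one]+\mu_Y(u-q),
\end{aligned}
\]
with positive selection rates $\lambda_X,\lambda_Y$ and exploration rates
$\mu_X,\mu_Y$. We absorb observation lags into $x$ and $y$, which therefore
denote the deployed portfolios as seen by the opponent.

We assume equilibrium balance, $Au,Bu\in\mathbb R\one$, and strict antagonism,
$PBP=-\chi(PAP)^\top$ with $\chi>0$. Put $s_1=\|PAP\|>0$ and
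\[
 M=\frac{PAP}{s_1},\qquad
 \gamma_X=\frac{\lambda_Xs_1}{\mu_X},\qquad
 \gamma_Y=\frac{\chi\lambda_Ys_1}{\mu_Y},\qquad
 \Gamma=\gamma_X\gamma_Y .
\]
Adding a multiple of $\one$ to a payoff vector has no effect. With
$\cV(p,f)=p\odot[f-(p^\top f)\one]+u-p$, the model is therefore
\begin{equation}
\begin{aligned}
 \dot p&=\mu_X\cV(p,f),& f&=\gamma_XMy,\\
 \dot q&=\mu_Y\cV(q,g),& g&=-\gamma_YM^\top x.
\end{aligned}
\label{eq:model}
\end{equation}
By a \emph{game} we mean a real matrix $M$ with $M\one=M^\top\one=0$ and
$\|M\|=1$. Every game arises from $A=M$, $B=-M^\top$. Note that
$\one^\top f=0$ and $\|f\|\le\gamma_X\|y-u\|\le\gamma_X$, and likewise for $g$.

Two implementation rules appear in \cite{omelchenko2026}. \emph{Continuous
deployment} is
\begin{equation}
 \dot x=\kappa_X[p(t-\theta_X)-x],\qquad
 \dot y=\kappa_Y[q(t-\theta_Y)-y].
 \label{eq:continuous}
\end{equation}
In \emph{periodic deployment} all hard lags vanish, $x$ is constant between
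releases, and
\begin{equation}
 x(nT^+)=(1-\varrho)x(nT^-)+\varrho\,p(nT),\qquad \dot y=\kappa_Y(q-y),
 \label{eq:periodic}
\end{equation}
where $0<\varrho\le1$. Its mean lag is $d=T/\varrho-T/2$. The
\emph{mean-matched} system is \eqref{eq:continuous} with $\kappa_X=1/d$ and no
hard lags.

Our convergence results cover a wider class. A $\Delta_m^4$-valued solution of
\eqref{eq:model} on $[0,\infty)$, with $x,y$ measurable, is \emph{admissible} if
there are subprobability measures $\pi_t^X,\pi_t^Y$ on $[0,t]$ such that,
componentwise,
\begin{equation}
 x(t)\ge\int p\,d\pi^X_t,\qquad y(t)\ge\int q\,d\pi^Y_t,
 \label{eq:admissible}
\end{equation}
and both measures give $[t_0,t]$ a mass tending to one as $t\to\infty$, for
each fixed $t_0$. The slack in \eqref{eq:admissible} accounts for initial data.
The \emph{age} of the implementation is
\[
 D=\max_{\bullet\in\{X,Y\}}\ \limsup_{t\to\infty}\int(t-s)\,\pi^\bullet_t(ds).
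\]
Both rules above are admissible. On the $X$ side their ages are
$\theta_X+1/\kappa_X$ and $T/\varrho\in[d,2d]$, and an observation lag adds to
the age. Bounded time-varying lags and separate periodic calendars for the two
populations are admissible as well. By Jensen's inequality, every continuous
convex function $\Phi$ on $\Delta_m$ satisfies
\begin{equation}
 \limsup_{t\to\infty}\Phi(x(t))\le\limsup_{t\to\infty}\Phi(p(t)),
 \label{eq:averaging}
\end{equation}
and the same holds for $y$ and $q$.

A solution \emph{converges} if it tends to $(u,u,u,u)$. We define $\Gamma_m$ as
the supremum of the numbers $G$ such that every admissible solution with $m$
strategies and $\Gamma<G$ converges, for all games and rates. Write
\[
 \delta_X=\limsup_{t\to\infty}\|p-u\|,\qquad
 \delta_Y=\limsup_{t\to\infty}\|q-u\|.
\]
By \eqref{eq:averaging}, convergence is equivalent to $\delta_X=\delta_Y=0$.

\begin{lemma}[Euclidean estimate]
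\label{lem:euclid}
Every admissible solution satisfies
\begin{equation}
 \delta_X\le\gamma_X\delta_Y
 \min\Bigl\{\tfrac12,\ \limsup_{t\to\infty}\max_ip_i\Bigr\}
 \le\gamma_X\delta_Y\min\Bigl\{\tfrac12,\ \tfrac1m+\delta_X\Bigr\},
 \label{eq:euclid}
\end{equation}
and the same with the populations exchanged. In particular, $\Gamma_m\ge4$. If
$\gamma_X=\gamma_Y<m$, the equilibrium is locally asymptotically stable under
both \eqref{eq:continuous} and \eqref{eq:periodic}, for all timing parameters.
\end{lemma}

For $m=2$ the bound $\Gamma<4$ matches the local condition, apart from the
endpoint. For large $m$ we need a finer description of a single population. It
is stated in time units in which the exploration rate is one.

\begin{proposition}[Condensate reduction]
\label{prop:reduction}
Let $\dot p=\cV(p,f)$ for $t\ge t_0$, where $f$ is bounded and measurable,
$\one^\top f=0$, and $p(t_0)$ is interior. Then
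\begin{equation}
 p=\frac{u+a+h/m}{1+Z},\qquad a_i>0,\qquad Z=\one^\top a,\qquad \one^\top h=0,
 \label{eq:decomposition}
\end{equation}
where $h(t_0)=0$, $1+Z(t_0)=2/(m\min_ip_i(t_0))$, and
\begin{equation}
 \dot h=f-(1+Z)h,\qquad
 \dot a_i=a_i(f_i-1-Z)+\frac{h_if_i}{m}.
 \label{eq:reduced}
\end{equation}
Moreover, $\|h(t)\|\le\sup_{[t_0,t]}\|f\|$ and $\limsup\|h\|\le\limsup\|f\|$.
\end{proposition}

The term $h/m$ carries the linear response, whose size $1/m$ explains the local
threshold $m^2$. The condensate $a$ obeys a competitive Lotka--Volterra system
with a small forcing that is quadratic in $f$. Its positivity allows us to use
one-sided bounds on payoffs.

\section{Arbitrary implementation: global convergence}
\label{sec:global}

For a constant payoff whose largest component is $F>1$, the condensed share is
close to $1-1/F$, which is at most $F/4$. The first lemma shows that time-varying
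payoffs cannot do better, even with a different ceiling for each strategy.

\begin{lemma}[Response of the condensate]
\label{lem:quarter}
In Proposition~\ref{prop:reduction}, suppose that $\limsup\|f\|\le R$ and
$\limsup f_i\le F_i$, where every $F_i>0$. Then
\[
 \limsup_{t\to\infty}\ \frac1{1+Z}\sum_i\frac{a_i}{F_i}
 \le\frac14+\frac{R^2}{m\min_iF_i}.
\]
\end{lemma}

A single entry of a game can be close to one. Under antagonism, however, a
closed chain of replies must use positive and negative entries alternately, and
the norm constraint limits their average size. The second lemma expresses this
through weights.

\begin{lemma}[Antagonistic weights]
\label{lem:weights}
For every real square matrix $M$ with $\|M\|\le1$, there are
$v_i,w_j\in[1,200]$ such that
\[
 -\frac2\pi\,\frac{w_j}{v_i}\le M_{ij}\le\frac2\pi\,\frac{v_i}{w_j}
 \qquad\text{for all }i,j.
\]
\end{lemma}

\begin{theorem}[Lag-independent global convergence]
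\label{thm:global}
There is an absolute constant $C$ such that every admissible solution converges
whenever $\Gamma\le4\pi^2-C/m$.
\end{theorem}

The bound is uniform in the game, the rates, the implementation rule, and the
division of $\Gamma$ between the two populations. The proofs are in
Appendix~\ref{app:global}.

\section{Periodic deployment: sharpness and the mean-matched comparison}
\label{sec:periodic}

With indices modulo $m$, define the cotangent game and its largest entry by
\begin{equation}
 H_{ij}=\frac1m\cot\frac{(2(i-j)-1)\pi}{2m},\qquad
 \alpha_m=\frac1m\cot\frac{\pi}{2m}=\frac2\pi-O(m^{-2}).
 \label{eq:cot}
\end{equation}
This is a half-shifted discrete Hilbert transform. Up to a factor $\pi$ and a
shift, it is the periodic form of the matrix $1/(i-j+\frac12)$ studied by Moler
and Parter \cite{parter1986}. It is matching pennies for $m=2$ and a relabelled
rock--paper--scissors game for $m=3$. It satisfies $H\one=H^\top\one=0$ and
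$H^\top H=P$.

Portfolios concentrated on strategy $j$ are described by the compact convex sets
\[
\begin{aligned}
 I_j&=\{(1-\vartheta)u+\vartheta e_j:\tfrac12\le\vartheta\le1\},\\
 \cK_j(\eta)&=\{z\in\Delta_m:\operatorname{dist}(z,I_j)\le\eta\}.
\end{aligned}
\]
The relevant time scale is
\begin{equation}
 T_m=\Bigl(\frac5{\mu_X}+\frac5{\mu_Y}+\frac1{\kappa_Y}\Bigr)\log m.
 \label{eq:Tm}
\end{equation}

\begin{theorem}[A large cycle beside a stable equilibrium]
\label{thm:cycle}
Let $M=H$ and $\gamma_X=\gamma_Y=\gamma$, and suppose that
\begin{equation}
 \gamma\alpha_m\ge4+18\gamma^3/m .
 \label{eq:cycle-condition}
\end{equation}
Use periodic deployment with $T\ge T_m$ and $1-1/m\le\varrho\le1$, and put
$\varepsilon=\gamma^2/m$. The sets $\cK_j(4\varepsilon)$ are pairwise disjoint
and exclude $u$. For arbitrary $p(0),q(0),y(0)$,
\[
 x(0^+)\in\cK_j(4\varepsilon)\quad\Longrightarrow\quad
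 x(nT^+)\in\cK_{j+n}(4\varepsilon)\quad\text{for all }n\ge0.
\]
At least one of these solutions has period $mT$. The uniform equilibrium is
locally asymptotically stable.
\end{theorem}

Thus a set of initial states with nonempty interior cycles through the whole
repertoire forever. Condition \eqref{eq:cycle-condition} holds for each fixed
$\gamma>2\pi$ once $m$ is large. For large $m$ it also holds at
$\gamma=2\pi+C/m$, with a suitable absolute constant $C$. Together with
Theorem~\ref{thm:global}, this proves the main result.

\begin{theorem}[Sharp global threshold]
\label{thm:sharp}
As $m\to\infty$, $\Gamma_m=4\pi^2+O(1/m)$. The same expansion holds if only the
periodic rules \eqref{eq:periodic} are allowed in the definition of $\Gamma_m$.
\end{theorem}

A long mean lag does not by itself cause the cycle.

\begin{proposition}[Slow continuous deployment]
\label{prop:slow}
Fix a game and $\gamma_X,\gamma_Y,\mu_X,\mu_Y,\kappa_Y$ with $\Gamma<m^2$. Under
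continuous deployment without hard lags, every solution converges if
$d=1/\kappa_X$ is sufficiently large.
\end{proposition}

Condition \eqref{eq:cycle-condition} implies $\Gamma<m$. Hence, for all
sufficiently large $T$, the periodic system of Theorem~\ref{thm:cycle} has a
large cycle, whereas its mean-matched continuous system is globally
asymptotically stable. By Lemma~\ref{lem:euclid}, both systems remain locally
stable when the common gain is raised to any value with $\Gamma<m^2$.

\section{Timing of the global instability}
\label{sec:timing}

The period \eqref{eq:Tm} gives a strategy time to grow from a share of order
$1/m$ to a share of order one. A different game might conceivably sustain a
faster cycle by keeping its active strategies well above that level. Antagonism
rules this out.

\begin{theorem}[A logarithmic lag is necessary]
\label{thm:log}
Fix $\gamma_X,\gamma_Y,\mu_X,\mu_Y>0$. There are $c>0$ and $m_0$ such that, for
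every $m\ge m_0$ and every game, each admissible solution with age
$D\le c\log m$ converges.
\end{theorem}

The gains in this theorem may be arbitrarily large. For fixed exploration rates
and a fixed common gain $\gamma$, there are consequently two regimes as
$m\to\infty$. If $\gamma<2\pi$, no admissible implementation prevents
convergence. If $\gamma>2\pi$, the infimum of the ages at which some game has a
nonconvergent solution lies between two positive multiples of $\log m$.

\section{Rank-one illustration: five strategies and constant hard lags}
\label{sec:example}

Theorem~\ref{thm:cycle} uses a large repertoire and periodic release. Either
feature can be removed at the cost of a larger constant. Consider matching
pennies with $m-2$ additional neutral strategies,
\begin{equation}
 M=\tfrac12(e_1-e_2)(e_1-e_2)^\top,\qquad \gamma_X=\gamma_Y=\gamma,
 \label{eq:rank-one}
\end{equation}
and write $\xi=x_1-x_2$.

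\begin{proposition}[Rank-one oscillations]
\label{prop:rank-one}
The system \eqref{eq:rank-one} has the following properties.
\begin{enumerate}
\item[(a)] Let $m\ge5$ and $\gamma>8(1-2/m)$, and put
$\xi_\ast=\frac12\sqrt{(m-4)/(m-2)}$. Use periodic deployment with $T$
sufficiently large and $\varrho$ sufficiently close to one. If
$|\xi(0^+)|\ge\xi_\ast$, then $|\xi|\ge\xi_\ast$ forever, and $\xi$ changes sign
at every release.
\item[(b)] Let $m\ge10^6$ and $\gamma=100$. Use continuous deployment with
$d=1/\kappa_X\ge16T_m$, $\theta_X=d\log10$, and no other hard lag. Then some
solution has $\limsup\xi\ge2/5$ and $\liminf\xi\le-2/5$.
\end{enumerate}
\end{proposition}

Part (a) and Lemma~\ref{lem:euclid} give the nonasymptotic bounds
\[
 4\le\Gamma_m\le64\,(1-2/m)^2<m^2\qquad(m\ge5).
\]
For example, take $m=5$ and $4.8<\gamma<5$. With a sufficiently long mean lag,
continuous deployment without hard lags is globally stable. Full periodic release
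with the same mean lag is locally stable, but sustains an alternation with
$|x_1-x_2|>0.28$.

Part (b) lies within the delay equations of
\cite[Theorem~3.1]{omelchenko2026}, with $L_{\max}/c_\ast=10^4/m^2$. So even for
those equations, a criterion $L_{\max}\le\epsilon_mc_\ast$ can guarantee global
convergence for all games, rates and lags only if $\epsilon_m=O(m^{-2})$.
Theorem~\ref{thm:global} attains this order.

\section{Discussion}
\label{sec:disc}

Near the uniform portfolio, selection acts on shares of size $1/m$, so a larger
repertoire raises the local threshold. This protection disappears once a
portfolio is concentrated. In the worst case, a larger repertoire only lengthens
the lag needed to sustain a cycle, and it does so logarithmically.

The proofs also measure what antagonism contributes. Suppose that
$g=\gamma_YM'x$ for an unrelated game $M'$. The proof of
Theorem~\ref{thm:global} applies with unit weights and with $1$ in place of
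$2/\pi$. It gives convergence for $\Gamma\le16-C/m$. For $M=M'=P$, the proof of
Theorem~\ref{thm:cycle} traps $x$ in a single set $\cK_j(4\varepsilon)$ at
$\gamma=4+O(1/m)$. Antagonism therefore raises the limiting threshold from $16$
to $4\pi^2$.

\subsection{Scope and open questions}

The threshold $\Gamma_m$ is a worst case over games with a given largest singular
value, and particular games may tolerate much larger gains. Uniform exploration
and equilibrium balance are used throughout. We have not optimized the constants
in the $O(1/m)$ terms, and they are large. Proposition~\ref{prop:slow} and
Theorem~\ref{thm:log} use compactness and give no explicit constants. For the
continuous rules \eqref{eq:continuous} alone and large $m$, we locate the global
threshold only between $4\pi^2-O(1/m)$ and $10^4$. Its sharp constant remains
open, as do the exact values of $\Gamma_m$ for $m\ge3$.

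\appendix
\renewcommand{\thesection}{\Alph{section}}
\renewcommand{\thetheorem}{\thesection.\arabic{theorem}}

\section{Nonlinear reduction: proof details}
\label{app:reduction}

Differential relations hold almost everywhere. If $\dot p=\cV(p,f)$ and
$\|f\|\le R$, then
\begin{equation}
 \dot p_i\ge\frac1m-(2R+1)p_i .
 \label{eq:floor}
\end{equation}
In particular, $p(t)$ is interior for $t>0$.

\begin{proof}[Proof of Lemma~\ref{lem:euclid}]
We have $\cV(p,f)=\Sigma(p)f-(p-u)$, where
$\Sigma(p)=\operatorname{diag}p-pp^\top$ is positive semidefinite. Its norm is at
most $\max_ip_i$. By Gershgorin's theorem, it is also at most
$\max_i2p_i(1-p_i)\le1/2$. Variation of constants gives
\begin{equation}
 \delta_X\le\limsup_{t\to\infty}\|\Sigma(p)\|\,\|f\|.
 \label{eq:variation}
\end{equation}
Now \eqref{eq:euclid} follows from $\limsup\|f\|\le\gamma_X\delta_Y$, a
consequence of \eqref{eq:averaging}. Hence $\delta_X\le\Gamma\delta_X/4$, and
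similarly for $\delta_Y$, so $\Gamma_m\ge4$.

For the last assertion, let $\gamma$ be the common gain and take
$0<\eta<1/\gamma-1/m$. Let all initial data lie in the open ball of radius $\eta$
about $u$. As long as $p,q$ stay in this ball, so do $x,y$, and
\[
 \frac{d}{dt}\|p-u\|\le\mu_X\bigl[\gamma(1/m+\eta)\eta-\|p-u\|\bigr].
\]
The same holds for $q$. Since $\gamma(1/m+\eta)<1$, neither reaches the boundary
of the ball. Then \eqref{eq:euclid} gives $\delta_X=\delta_Y=0$. The radius
$\eta$ can be arbitrarily small, which proves stability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
We pass to unnormalized abundances, as is usual for mutation--selection equations
\cite{thompson1974}, and measure them against a fictitious strategy of payoff
zero. Let $\nu$ solve
\[
 \dot\nu=\nu(p^\top f+1-\nu),\qquad \nu(t_0)=\frac{2}{m\min_ip_i(t_0)} .
\]
This logistic equation has a positive solution for all $t\ge t_0$. Then
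$n_i=m\nu p_i$ satisfies
\[
 \dot n_i=n_i(f_i-\nu)+\nu,\qquad n_i(t_0)\ge2 .
\]
Define $h$ by $\dot h=f-\nu h$ and $h(t_0)=0$, so that $\one^\top h=0$. Since
$1/n-1\ge-\log n$,
\[
 \frac{d}{dt}(\log n_i-h_i)\ge-\nu(\log n_i-h_i).
\]
Therefore $h_i<\log n_i\le n_i-1$, and $a_i=(n_i-1-h_i)/m$ is positive. Summing
over $i$ gives $Z=\nu-1$, which proves \eqref{eq:decomposition}. Also
\[
 m\dot a_i=(n_i-1)f_i-\nu(n_i-1-h_i)=ma_i(f_i-\nu)+h_if_i,
\]
which is \eqref{eq:reduced}. The bounds on $h$ follow from $\nu\ge1$.
\end{proof}

\section{Global convergence: proof details}
\label{app:global}

\begin{proof}[Proof of Lemma~\ref{lem:quarter}]
The asserted bound is continuous in $R$ and the $F_i$. After increasing them
slightly, we may assume that $R>0$ and that $\|f\|,\|h\|\le R$ and $f_i\le F_i$
for all large $t$. Put
\[
 \epsilon=\frac{R^2}{m\min_iF_i},\qquad k=\frac14+\epsilon,\qquad
 \eta=\frac\epsilon k,\qquad c_i=\max\Bigl\{\frac1{F_i}-k,\,0\Bigr\}.
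\]
Then $k(1-\eta)=1/4$. If $c_i>0$, the arithmetic--geometric mean inequality gives
\[
 c_i(F_i-1+\eta)=\frac54-kF_i-\frac{1-\eta}{F_i}\le\frac14\le k .
\]
The bound by $k$ is trivial if $c_i=0$. Let $U=\sum_ic_ia_i$. By
\eqref{eq:reduced}, positivity of $a$, and the Cauchy--Schwarz inequality,
\[
\begin{aligned}
 \dot U&\le\sum_ic_ia_i(F_i-1+\eta)-(\eta+Z)U+\epsilon\\
 &\le kZ-(\eta+Z)U+k\eta=(\eta+Z)(k-U).
\end{aligned}
\]
Thus $\limsup U\le k$. The lemma follows because $\sum_ia_i/F_i\le U+kZ$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
We use the classical duality between row and column potentials and alternating
cycles; see Diliberto and Straus \cite{diliberto1951}. Put $\alpha=2/\pi$. Form a
directed bipartite graph on the rows $i$ and columns $j$. The arc $j\to i$ has
weight $M_{ij}-\alpha$, and the arc $i\to j$ has weight $-M_{ij}-\alpha$. A
simple cycle $i_1\to j_1\to i_2\to\dots\to j_n\to i_{n+1}=i_1$ has weight
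\[
 \sum_{k=1}^n\bigl(M_{i_{k+1}j_k}-M_{i_kj_k}\bigr)-2n\alpha
 =\operatorname{tr}\bigl[(S-I)^\top\widetilde M\bigr]-2n\alpha .
\]
Here $S$ is the cyclic shift of order $n$, and $\widetilde M=(M_{i_kj_l})_{k,l}$
is a permuted submatrix of $M$, so $\|\widetilde M\|\le1$. The trace is at most
the sum of the singular values of $S-I$, namely
\[
 \sum_{l=0}^{n-1}2\sin\frac{\pi l}{n}=2\cot\frac{\pi}{2n}\le2n\alpha .
\]
Hence no cycle has positive weight.

Let $\phi_i$ and $\phi'_j$ be the largest weights of walks ending at row $i$ and
column $j$, with the empty walk allowed. They are finite. Appending one arc to a
walk gives
\[
 M_{ij}\le\alpha+\phi_i-\phi'_j,\qquad -M_{ij}\le\alpha+\phi'_j-\phi_i .
\]
Set $v_i=e^{\phi_i/\alpha}$ and $w_j=e^{\phi'_j/\alpha}$. The required
inequalities follow from $1+z\le e^z$. Moreover, $|M_{ij}|\le1$ implies
$|\phi_i-\phi'_j|\le1+\alpha$. Any two of the weights therefore have ratio at
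most $e^{\pi+2}<200$. Divide all of them by the smallest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
By enlarging $C$, we may assume $m\ge6400$. Consider a nonconvergent admissible
solution with $\Gamma\le4\pi^2<40$. By \eqref{eq:euclid}, both $\delta_X$ and
$\delta_Y$ are positive. Put $\delta=\max\{\delta_X,\delta_Y\}\le1$.

If $\gamma_X\le1/2$, then \eqref{eq:euclid} gives
$\delta_X\le\gamma_X\delta_Y/m+\delta_X/2$. Hence
$\delta_X\le2\gamma_X\delta_Y/m\le\Gamma\delta_X/m$, which is impossible. The
same applies to $\gamma_Y$, so both gains lie in $[1/2,80]$. It follows that
\[
 \delta_X,\delta_Y\ge\delta/40,\qquad
 \limsup\|f\|,\ \limsup\|g\|\le80\delta .
\]

Apply Proposition~\ref{prop:reduction} to each population, in its own time units
and from a fixed positive time. This gives $(a,h,Z)$ for $X$ and $(a',h',Z')$ for
$Y$. With the weights of Lemma~\ref{lem:weights}, set
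\[
 b_X=\limsup\frac1{1+Z}\sum_i\frac{a_i}{v_i},\qquad
 b_Y=\limsup\frac1{1+Z'}\sum_j\frac{a'_j}{w_j}.
\]
Since $p-u=(Pa+h/m)/(1+Z)$, we have $\delta/40\le200b_X+80\delta/m$, and likewise
for $Y$. Therefore
\begin{equation}
 b_X,\,b_Y\ge\delta/16000 .
 \label{eq:b-lower}
\end{equation}

Because $Mu=0$ and $a'>0$,
\[
 (Mq)_i\le\frac2\pi\,\frac{v_i}{1+Z'}\sum_j\frac{a'_j}{w_j}+\frac{\|h'\|}{m}.
\]
Below, $C_1,C_2,C_3$ are absolute constants. By \eqref{eq:averaging},
\eqref{eq:b-lower}, and $v_i\ge1$,
\[
 \limsup f_i\le F_i:=\Bigl(1+\frac{C_1}m\Bigr)\frac2\pi\,\gamma_Xb_Yv_i .
\]
Take $R=80\delta$. Then \eqref{eq:b-lower} gives
$R^2/\min_iF_i\le C_2\delta\le C_2$, so Lemma~\ref{lem:quarter} yields
\[
 b_X\le\Bigl(1+\frac{C_3}m\Bigr)\frac{\gamma_X}{2\pi}\,b_Y .
\]
The lower bound on $M_{ij}$ in Lemma~\ref{lem:weights} gives the same inequality
with $X$ and $Y$ exchanged. Multiplying the two and cancelling $b_Xb_Y>0$, we
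obtain $\Gamma\ge4\pi^2(1+C_3/m)^{-2}\ge4\pi^2-8\pi^2C_3/m$. This proves the
theorem.
\end{proof}

\section{Periodic and slow continuous deployment: proof details}
\label{app:periodic}

\begin{lemma}[Concentration on a leading strategy]
\label{lem:lock}
Let $R\ge4$ and $\varepsilon=R^2/m\le1/4$. Suppose that $\dot p=\cV(p,f)$ on
$[0,t_1]$, and that throughout this interval
\[
 \one^\top f=0,\qquad\|f\|\le R,\qquad f_j\ge2+3\varepsilon,\qquad
 f_i\le f_j-1\quad(i\ne j).
\]
Then $p(t)\in\cK_j(3\varepsilon)$ for $5\log m\le t\le t_1$, for every
$p(0)\in\Delta_m$.
\end{lemma}

\begin{proof}
By \eqref{eq:floor}, $p_i(1)\ge1/(3Rm)$. Apply
Proposition~\ref{prop:reduction} with $t_0=1$, and put $V=1/a_j$ and
$r=(Z-a_j)/a_j$. At time $1$ we have $a_j\ge(1+Z)p_j/2\ge1/m$. Hence $V(1)\le m$
and $r(1)\le2/p_j(1)\le6Rm$.

Since $f_j>0$, we have $h_j\ge0$. Thus \eqref{eq:reduced} gives
\[
 \dot a_j\ge a_j(f_j-1-Z),\qquad
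 \frac d{dt}(Z-a_j)\le(Z-a_j)(f_j-2-Z)+\varepsilon .
\]
In the new variables, these imply the cooperative linear inequalities
\[
 \dot V\le-(1+3\varepsilon)V+1+r,\qquad \dot r\le-r+\varepsilon V .
\]
Put $E(t)=6Rm\,e^{-(t-1)/2}$. Because $\varepsilon\le1/4$, the pair
\[
 \overline V=\frac1{1+2\varepsilon}+2E,\qquad
 \overline r=\frac{\varepsilon}{1+2\varepsilon}+E
\]
is a supersolution. It dominates $(V,r)$ at time $1$, and hence afterwards.

Since $m\ge64$, we have $5\log m\ge1+2\log(3m^2)$. For $t\ge5\log m$ it follows
that $2E\le4R/m\le\varepsilon$, so $V\le1$ and $r\le3\varepsilon/2$. Thus
$Z\ge1$ and $\vartheta=Z/(1+Z)\ge1/2$. Finally,
\[
 \|p-(1-\vartheta)u-\vartheta e_j\|
 =\frac{\|a-Ze_j+h/m\|}{1+Z}\le\sqrt2\,r+\frac Rm\le3\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Summing a geometric series gives
\[
 H_{ij}=\frac1m\sum_{l=1}^{m-1}
 \bigl(-\mathrm i\,e^{-\mathrm i\pi l/m}\bigr)e^{2\pi\mathrm i\,l(i-j)/m}.
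\]
So $H$ is circulant, annihilates $\one$, and has eigenvalues of modulus one on
the other Fourier vectors. In particular, it is a game.

The largest entry of $He_j$ is $\alpha_m$, in position $j+1$. Since $z\cot z$
decreases on $(0,\pi)$, all other entries are at most $\alpha_m/3$. The identity
$(-H^\top)_{ij}=H_{i+1,j}$ shows that the same is true of $-H^\top e_j$, with the
largest entry in position $j$.

Condition \eqref{eq:cycle-condition} reads
$\gamma\alpha_m\ge4+18\gamma\varepsilon$. It implies $\gamma>2\pi$ and
$\varepsilon<1/28$. Let $z\in\cK_j(4\varepsilon)$. Component $j+1$ of
$\gamma Hz$ is at least
\[
 \gamma\alpha_m/2-4\gamma\varepsilon\ge2+3\varepsilon,
\]
and it exceeds every other component by at least
\[
 \gamma\alpha_m/3-4\sqrt2\,\gamma\varepsilon\ge1 .
\]
The same holds for component $j$ of $-\gamma H^\top z$. Both vectors therefore
satisfy the hypotheses of Lemma~\ref{lem:lock} with $R=\gamma$.

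Suppose that $x(0^+)\in\cK_j(4\varepsilon)$. Until time $T$, the lemma places $q$
in $\cK_j(3\varepsilon)$ from time $t'=5\mu_Y^{-1}\log m$ onward. For $t\ge t'$,
the portfolio $y(t)$ is a convex combination of a point of that set and of
$y(t')$, the latter with weight $e^{-\kappa_Y(t-t')}$. The simplex has diameter
$\sqrt2$, and $\sqrt2/m\le\varepsilon$. Hence $y\in\cK_j(4\varepsilon)$ from time
$t'+\kappa_Y^{-1}\log m$ until $T$. A second application of the lemma gives
$p(T)\in\cK_{j+1}(3\varepsilon)$. Since $1-\varrho\le1/m$, we conclude that
$x(T^+)\in\cK_{j+1}(4\varepsilon)$. Induction proves the stated implication.

The $m$th iterate of the period map is continuous and preserves the compact
convex set of states with $x\in\cK_j(4\varepsilon)$. Brouwer's theorem gives the
periodic solution. For $z\in\cK_j(4\varepsilon)$ and $i\ne j$, we have
$z_j-z_i\ge\frac12-4\sqrt2\,\varepsilon>\frac14$. The sets are therefore disjoint
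and exclude $u$. Local stability follows from Lemma~\ref{lem:euclid}, since
$\gamma<m$.
\end{proof}

\paragraph{The response to a frozen portfolio}
For constant $f$, the equation $\dot p=\cV(p,f)$ is the normalization of
$\dot n=(\operatorname{diag}f+u\one^\top)n$. By the Perron--Frobenius theorem,
$p$ tends to a unique interior rest point $Q(f)$, which depends smoothly on $f$.
The convergence is uniform over $p(0)\in\Delta_m$ and bounded $f$. The rest point
is characterized by
\begin{equation}
 Q_i(f)=\frac1{m(\nu-f_i)},\qquad \nu>\max_if_i,\qquad\sum_iQ_i(f)=1 .
 \label{eq:Q}
\end{equation}
Let $\psi(p)=-m^{-1}\sum_i\log(mp_i)$, a strictly convex function. Then
\eqref{eq:Q} says that $\nabla\psi(Q(f))=f$ modulo $\one$. Thus $Q$ is the
gradient of the convex function
$\psi^\ast(f)=\max_{p\in\Delta_m}[p^\top f-\psi(p)]$, and $Q$ is strictly
monotone on $\one^\perp$.

If $x$ is frozen and there are no hard lags, then $q$ and $y$ converge uniformly
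to $Q(-\gamma_YM^\top x)$. Gronwall's inequality on windows of fixed length then
gives
\begin{equation}
 p(t)\longrightarrow\cF(x):=Q\bigl(\gamma_XM\,Q(-\gamma_YM^\top x)\bigr),
 \label{eq:frozen}
\end{equation}
uniformly in $x$ and in the initial values of $p,q,y$.

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
We have $\|\dot x\|\le\sqrt2/d$. By \eqref{eq:frozen} and Gronwall's inequality,
for each $\eta>0$ and all sufficiently large $d$, every solution eventually
satisfies $\|p-\cF(x)\|\le\eta$. By \eqref{eq:floor}, $x$ eventually lies in a
compact subset of the interior of $\Delta_m$ that does not depend on $d$.

We use a one-sided form of the Lyapunov function for perturbed best responses
\cite{hofbauer2005},
\[
 W(x)=\frac{\psi(x)}{\gamma_X}+\frac{\psi^\ast(-\gamma_YM^\top x)}{\gamma_Y}.
\]
It is strictly convex, and
$\gamma_X\nabla W(x)=\nabla\psi(x)-\nabla\psi(\cF(x))$ modulo $\one$. Every fixed
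point of $\cF$ therefore minimizes $W$ on $\Delta_m$. Since $\cF(u)=u$, the only
fixed point is $u$. Consequently,
\[
 \nabla W(x)^\top(\cF(x)-x)
 =-\frac1{m\gamma_X}\sum_i\frac{(\cF_i(x)-x_i)^2}{x_i\cF_i(x)}<0
 \qquad(x\ne u).
\]
Fix $\zeta>0$. If $\eta$ is small, compactness shows that $W(x(t))$ eventually
decreases at a rate bounded away from zero whenever $W(x)\ge W(u)+\zeta$. Hence
$\limsup\|x-u\|\to0$ as $d\to\infty$, uniformly over solutions. By
\eqref{eq:variation} for $Y$ and then for $X$, the same is true of $\delta_Y$ and
$\delta_X$. Finally, \eqref{eq:euclid} gives
\[
 \delta_X\le\Gamma\Bigl(\frac1m+\delta_X\Bigr)\Bigl(\frac1m+\delta_Y\Bigr)\delta_X .
\]
As $\Gamma<m^2$, this forces $\delta_X=0$ for large $d$, and then $\delta_Y=0$.
\end{proof}

\section{Necessity of a logarithmic lag}
\label{app:log}

We rescale time and logarithmic shares together, as in the Hamilton--Jacobi
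approach to selection with rare mutations \cite{diekmann2005}. The link between
time-averaged replicator dynamics and best replies appears in
\cite{hofbauer2009}.

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Suppose that the theorem is false. Then there is a sequence of games and
nonconvergent admissible solutions with $m\to\infty$ and $D/\ell\to0$, where
$\ell=\log m$. All limits below are along this sequence. Constants $C$ depend
only on $\gamma_X,\gamma_Y,\mu_X,\mu_Y$.

\emph{Step 1: growth of a share.}
By \eqref{eq:floor}, $mp_i\ge1/C$ for $t\ge1$. For these times,
$0\le\psi(p)\le C$, and
\begin{equation}
 \frac d{dt}\log(mp_i)=\mu_X\Bigl(f_i-p^\top f-1+\frac1{mp_i}\Bigr)
 \label{eq:log-derivative}
\end{equation}
is bounded in absolute value by $C$. Average \eqref{eq:log-derivative} over $i$
and use $m^{-1}\sum_i(mp_i)^{-1}\ge1$. This gives
$\frac d{dt}\psi(p)\le\mu_Xp^\top f$, so the integral of $p^\top f$ over any
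interval in $[1,\infty)$ is at least $-C$. Hence, if $mp_i\ge\sqrt m$ on
$[t,t']\subset[1,\infty)$,
\begin{equation}
 \log\frac{p_i(t')}{p_i(t)}\le\mu_X\int_t^{t'}\bigl(f_i-1+m^{-1/2}\bigr)+C .
 \label{eq:growth}
\end{equation}
The same statements hold for $q$.

\emph{Step 2: a window with concentrated average deployment.}
Since $\delta_X,\delta_Y>0$, Lemma~\ref{lem:euclid} gives
$\limsup\max_jq_j\ge2/\Gamma$. There are thus arbitrarily late times $t_\ast$ at
which some $q_j(t_\ast)\ge1/\Gamma$. By the derivative bound in Step~1, there is
a fixed $b>0$ such that $mq_j\ge\sqrt m$ on $J=[t_\ast-b\ell,t_\ast]$ for large
$m$. Choose $t_\ast\ge1+(b+1)\ell$ so late that, for $t\in J$, both measures
$\pi_t^\bullet$ have mass at least $1-1/m$ and satisfy
$\int(t-s)\,\pi_t^\bullet(ds)\le D+1$.

The logarithm of $q_j$ falls by at most $\log\Gamma$ between the endpoints of
$J$. By \eqref{eq:growth} for $q$, the average of $g_j$ over $J$ is at least
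$1-o(1)$. Let $\bar x,\bar y$ be the averages of $x,y$ over $J$. Then
$\gamma_Y\|\bar x\|\ge1-o(1)$, and $\|\bar x\|^2\le\max_i\bar x_i$. Relabel the
strategies of each population so that $\bar x_i$ and $\bar y_j$ are
nonincreasing. We obtain
\begin{equation}
 \bar x_1\ge\gamma_Y^{-2}-o(1),\qquad \bar x_i\le1/i,\qquad\bar y_j\le1/j .
 \label{eq:window}
\end{equation}

\emph{Step 3: passage to the limit.}
Write $t=t_\ast+\ell s$ with $s\in[-b,0]$. The functions $\log(mp_i)/\ell$ and
$\log(mq_j)/\ell$ are bounded, at most one, and uniformly Lipschitz in $s$. Pass
to a diagonal subsequence along which, for each fixed $i$ and $j$:
\begin{itemize}
\item these functions converge uniformly to $\beta_i$ and $\beta'_j$;
\item $M_{ij}\to M^\infty_{ij}$;
\item $x_i$ and $y_j$ converge weakly-$*$ in $L^\infty(-b,0)$ to $x_i^\infty$ and
$y_j^\infty$.
\end{itemize}
Almost everywhere, $x^\infty$ and $y^\infty$ are nonnegative sequences with sum
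at most one. Each row of $M$ has norm at most one. So \eqref{eq:window} gives,
for every interval $I\subset[-b,0]$,
\[
 \Bigl|\sum_{j>N}M_{ij}\int_Iy_j\,ds\Bigr|
 \le b\Bigl(\sum_{j>N}j^{-2}\Bigr)^{1/2}\le\frac b{\sqrt N}.
\]
This bound is uniform along the sequence. Hence
$\int_I(My)_i\to\int_I(M^\infty y^\infty)_i$, and similarly for $M^\top x$.

\emph{Step 4: a deployed strategy has positive payoff.}
Divide \eqref{eq:growth} by $\ell$ and pass to the limit on compact intervals on
which $\beta_i>1/2$. This gives
\[
 \frac{d\beta_i}{ds}\le\mu_X\bigl[\gamma_X(M^\infty y^\infty)_i-1\bigr]
 \quad\text{almost everywhere on }\{\beta_i>1/2\}.
\]
Since $\beta_i\le1$, its derivative vanishes almost everywhere on
$\{\beta_i=1\}$. On that set, $\gamma_X(M^\infty y^\infty)_i\ge1$ almost
everywhere.

Now suppose that $\beta_i(s)<1$, and let $t=t_\ast+\ell s$. By the derivative
bound, there is $\zeta\in(0,1)$ such that $p_i\le m^{-\zeta}$ on
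$[t-\zeta\ell,t]$ for large $m$. The slack in \eqref{eq:admissible} has total
mass at most $1/m$. Markov's inequality therefore gives
\[
 x_i(t)\le m^{-\zeta}+\frac{D+1}{\zeta\ell}+\frac1m\longrightarrow0 .
\]
By dominated convergence, $x_i^\infty=0$ almost everywhere on $\{\beta_i<1\}$.

Sum over $i$, and repeat the argument for $Y$. Almost everywhere,
\[
 \gamma_X(x^\infty)^\top M^\infty y^\infty\ge\sum_ix_i^\infty,\qquad
 -\gamma_Y(x^\infty)^\top M^\infty y^\infty\ge\sum_jy_j^\infty\ge0 .
\]
The double sums converge absolutely because $|M^\infty_{ij}|\le1$. It follows
that $x^\infty=0$. But \eqref{eq:window} gives
$b^{-1}\int_{-b}^0x_1^\infty\ge\gamma_Y^{-2}$, a contradiction.
\end{proof}

\section{Rank-one examples: proof details}
\label{app:rank-one}

\begin{proof}[Proof of Proposition~\ref{prop:rank-one}(a)]
Let $\mathcal S(\phi)$ be the difference of the first two components of
$Q(\phi(e_1-e_2))$. This function is odd, and it is strictly increasing because
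$Q$ is strictly monotone. Put
\[
 \gamma_\ast=\frac{8(m-2)}m,\qquad \nu=\frac{2(m-2)}m,\qquad
 \phi_\ast=\frac{\gamma_\ast\xi_\ast}2=\frac2m\sqrt{(m-2)(m-4)} .
\]
Then $m(\nu^2-\phi_\ast^2)=\gamma_\ast$. In \eqref{eq:Q} with
$f=\phi_\ast(e_1-e_2)$, the first two components sum to $2\nu/\gamma_\ast=1/2$,
and the others also sum to $1/2$. So $\nu$ is the correct normalization, and
$\mathcal S(\gamma_\ast\xi_\ast/2)=2\phi_\ast/\gamma_\ast=\xi_\ast$.

For the game \eqref{eq:rank-one},
\[
 \cF_1(x)-\cF_2(x)=-\mathcal S\Bigl(\frac\gamma2\,
 \mathcal S\Bigl(\frac\gamma2\,\xi\Bigr)\Bigr).
\]
If $\xi\ge\xi_\ast$, this is at most $-\mathcal S(\gamma\xi_\ast/2)<-\xi_\ast$.
By the uniform convergence \eqref{eq:frozen}, the next release gives
$\xi\le-\xi_\ast$ when $T$ is large and $1-\varrho$ is small. The opposite sign
is symmetric.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank-one}(b)]
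The idea is to compare with a delayed relay, which can be integrated piecewise
\cite{heiden1982}. Here $g=50\xi(e_2-e_1)$ and $f=50(y_2-y_1)(e_2-e_1)$. Take
$R=100$ in Lemma~\ref{lem:lock}, so that $\varepsilon\le1/100$.

Suppose that $\xi\ge1/20$ on $[t-T_m,t]\subset[0,\infty)$. Then $g_2\ge5/2$
there. As in the proof of Theorem~\ref{thm:cycle}, $q$ enters
$\cK_2(3\varepsilon)$, and then $y$ enters $\cK_2(4\varepsilon)$. This makes
$f_2\ge22$, so $p(t)\in\cK_2(3\varepsilon)$. Hence
\begin{equation}
 p_1(t)-p_2(t)\le-\tfrac12+3\sqrt2\,\varepsilon\le-\tfrac9{20}.
 \label{eq:relay}
\end{equation}
The same implication holds with the signs reversed.

Measure time in units of $d$. Then $\dot\xi=(p_1-p_2)(t-\theta)-\xi$ with
$\theta=\log10$. The window above has length at most $1/16<\eta:=\log(16/15)$.
Suppose that $\xi\ge1/20$ on an interval in $[0,\infty)$ of length
$\theta+\eta$. By \eqref{eq:relay}, this inequality cannot persist forever.
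Extend the interval to a right endpoint $t_0$ with $\xi(t_0)=1/20$. On
$[t_0,t_0+\theta]$, \eqref{eq:relay} gives
\[
 \xi(t)\le-\tfrac9{20}+\tfrac12e^{-(t-t_0)} .
\]
Thus $\xi\le-1/20$ on $[t_0+\log(5/4),t_0+\theta]$, and
$\xi(t_0+\theta)\le-2/5$. Since $\dot\xi\le1-\xi$, the bound $\xi\le-1/20$
persists for a further time $\log(4/3)$. It therefore holds on an interval of
length
\[
 \theta+\log\tfrac43-\log\tfrac54=\theta+\eta .
\]
The argument can now be repeated indefinitely with alternating signs.

To start it, take $x(0)=e_1$ and $p=e_1$ on $[-\theta,0]$. Then $\xi=1$ on
$[0,\theta]$. Since $\dot\xi\ge-2$, we have $\xi\ge1-2\eta>1/20$ on
$[0,\theta+\eta]$.
\end{proof}

\end{document}
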